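# PROJECTIVE RENORMALIZATION AND THE SECOND TERM OF THE MINIMAX RISK AT AN ENDPOINT

Claude

*Autonomous unpublished manuscript*

Estimation of a function at an endpoint, from white noise observations and under a constraint on its $k$th derivative, renormalizes under fractional linear changes of time as well as under dilations. Such a change alters the minimax mean squared error by an explicit multiple of $1/n$. We deduce an exact two-term formula for a weighted class on a bounded interval. We also find the second term of the endpoint minimax mean squared error, over all estimators, for smoothly heteroscedastic white noise and, when $k\ge2$ and $f(0)$ is subject to a binding upper bound, for density estimation on a half-line.

*Key words and phrases.* Renormalization, projective invariance, second order minimax risk, white noise approximation, density estimation.

**1. Introduction.** This paper asks whether dilations are the only changes of time under which a pointwise estimation problem renormalizes. Consider the model

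$$dY_t=f(t)\,dt+n^{-1/2}\,dW_t,\qquad t\in D.\tag{1}$$

Fix an integer $k\ge1$. A constraint on $f^{(k)}$ will mean that $f^{(k-1)}$ is locally absolutely continuous and that the constraint holds almost everywhere. For $D=[0,\infty)$ and $\mathbf F(k,M)=\{f\in L_2(D):|f^{(k)}|\le M\}$, Low [(1992), Example 1] showed by rescaling that

$$\inf_\delta\sup_{f\in\mathbf F(k,M)}E_f(\delta-f(0))^2=R_kM^{2/(2k+1)}n^{-2k/(2k+1)},\tag{2}$$

where $R_k$ is the value for $n=M=1$. The argument needs a domain, a noise level and a class which look alike at all scales. It gives no identity on a bounded interval, or when the variance changes with $t$, as it does in density estimation.

In Section 2 we show that the maps $t\mapsto t/(1+qt)$ also renormalize the endpoint problem. Their only effect on the error of an equivariant estimator is to add or remove an independent normal variable. For example, if $D=[0,1)$ and the constraint is $|f^{(k)}(t)|\le M(1-t)^{-2k-1}$, the minimax risk is exactly (2) plus $k^2/n$. There are enough of these transformations to absorb a linear trend in the variance. In Section 3 this gives the $1/n$ term of the minimax risk for a density at an endpoint, for $k\ge2$ and under a binding bound on $f(0)$.

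As far as we know, neither $R_k$ nor a minimax estimator has been found for any $k$. Ibragimov and Khas'minskii (1984) and Donoho and Liu (1991) bound such risks in terms of the best affine risk, and Sacks and Strawderman (1982) showed that nonlinear estimators can do strictly better. Sharp constants at an endpoint are available for linear estimators [Cheng, Fan and Marron (1997), Gao (2018)]. Donoho and Low (1992) use dilations to find rates in problems which do not renormalize exactly. Nussbaum (1996), Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018) reduce density estimation to a Gaussian model, whose risk then remains to be evaluated. Second order minimax theory, as in Levit (1980) and Golubev and Levit (1996), starts from a known first order solution. Here the second term is found although the first is unknown.

The analytic ingredient is a classical identity of Bol (1949). A probabilistic relative is Lévy's projective invariance of Brownian motion; see Hida, Kubo, Nomoto and Yoshizawa (1969). We know of no earlier use of either to compute a minimax risk.

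**2. Projective renormalization.** Let $c>0$ and $p,q>-1/c$, and put

$$\varphi(t)=\frac t{1+qt},\qquad \tilde c=\varphi(c).$$

We carry functions on $[0,\tilde c]$ to functions on $[0,c]$ in two ways:

$$\begin{aligned}(Tu)(t)&=(1+pt)^{k}(1+qt)^{-2k-1}\,u(\varphi(t)),\\ (J\Psi)(t)&=(1+pt)^{-k}(1+qt)^{2k-1}\,\Psi(\varphi(t)).\end{aligned}\tag{3}$$

The map $T$ will act on $k$th derivatives of parameters and $J$ on $k$-fold integrals of kernels. Since $\varphi'=(1+qt)^{-2}$,

$$\int_0^c(J\Psi)(Tu)=\int_0^{\tilde c}\Psi u.\tag{4}$$

Let $\mathbf S(c)$ be the space of functions $\Psi$ with $\Psi^{(k)}\in L_2[0,c]$ such that $\Psi^{(i)}(c)=0$ for $i<k$ and $\Psi^{(i)}(0)=0$ for $i<k-1$.

LEMMA 1. *$J$ is a bijection from $\mathbf S(\tilde c)$ onto $\mathbf S(c)$ which preserves $\Psi^{(k-1)}(0)$, and*

$$\int_0^c(1+pt)^{2k}\big[(J\Psi)^{(k)}\big]^2=\int_0^{\tilde c}\big[\Psi^{(k)}\big]^2+k^2(p-q)\big[\Psi^{(k-1)}(0)\big]^2.\tag{5}$$

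Now let $\mathbf C$ be any nonempty subset of $L_1[0,\tilde c]$. We compare the estimation of $f(0)$ in the models

$$dY_t=f(t)\,dt+n^{-1/2}\,dW_t,\qquad 0\le t\le\tilde c,\quad f^{(k)}\in\mathbf C,\tag{6}$$

$$dY_t=f(t)\,dt+n^{-1/2}(1+pt)^k\,dW_t,\qquad 0\le t\le c,\quad f^{(k)}\in T\mathbf C.\tag{7}$$

Let the loss be $l(\delta-f(0))$, where $l\ge0$ is continuous, grows at most polynomially and tends to infinity at $\pm\infty$. Write $\tilde r(l)$ and $r(l)$ for the minimax risks in (6) and (7), with randomization allowed.

THEOREM 1. *Let $Z$ be $N(0,k^2|p-q|/n)$ and let $\bar l(x)=El(x+Z)$. Then $r(l)=\tilde r(\bar l)$ if $p\ge q$, and $\tilde r(l)=r(\bar l)$ if $p\le q$. In particular, for squared error,*

$$r=\tilde r+\frac{k^2(p-q)}n.\tag{8}$$

*Equation* (8) *also holds for the minimax risks among affine estimators.*

REMARK. When $p=q$, the theorem amounts to a change of variable in $f$. When $p\ne q$, the change of variable is made in $f^{(k)}$ and its action on $f$ is not local. This is why the noise can stay white ($p=0$) while time is distorted.

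COROLLARY 1. *In model* (1) *with $D=[0,1)$, let*

$$\mathbf F^*(k,M)=\{f\in L_2(D):|f^{(k)}(t)|\le M(1-t)^{-2k-1}\}.$$

*Then for all $n>0$ and $M>0$,*

$$\inf_\delta\sup_{f\in\mathbf F^*(k,M)}E_f(\delta-f(0))^2=R_kM^{2/(2k+1)}n^{-2k/(2k+1)}+\frac{k^2}n.\tag{9}$$

The two parameters $p$ and $q$ can match any slopes at $0$ of the variance and of the bound on $f^{(k)}$. Put

$$\gamma_k=\frac{k(k+1)}{2(2k+1)}.$$

THEOREM 2. *Let $v$ and $m$ be positive and continuous on $[0,1]$ and twice differentiable at $0$. Suppose that $dY_x=f(x)\,dx+(v(x)/n)^{1/2}dW_x$ on $[0,1]$ and that $|f^{(k)}|\le m$. As $n\to\infty$, the minimax mean squared error for $f(0)$ is*

$$R_k\,m(0)^{2/(2k+1)}\left(\frac{v(0)}n\right)^{2k/(2k+1)}+\frac1n\left[\gamma_kv'(0)+\frac{k^2}{2k+1}\,\frac{v(0)m'(0)}{m(0)}\right]+o\left(\frac1n\right).\tag{10}$$

APPLICATIONS. The first example concerns all estimators. The other two concern linear estimators, for which the constants can be checked directly.

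EXAMPLE 1. The ordinary class $\{|f^{(k)}|\le M\}$ on $[0,1]$ is contained in $\mathbf F^*(k,M)$. Its minimax mean squared error $r_n$ in model (1) therefore satisfies, for every $n$ and $M$,

$$0\le r_n-R_kM^{2/(2k+1)}n^{-2k/(2k+1)}\le k^2/n.$$

The constant $k^2$ cannot be lowered in a bound valid for all $M$, since the polynomials of degree less than $k$ alone have minimax risk $k^2/n$.

EXAMPLE 2. Take $k=1$, $p=0$ and $\mathbf C=\{\int u^2\le M\}$. The constraint in (7) is $\int_0^c(1+qt)^4f'^2\le M$. The affine minimax risk in (6) is the minimum of $M\int\Psi^2+n^{-1}\int\Psi'^2$ subject to $\Psi(0)=-1$ and $\Psi(\tilde c)=0$. Hence the affine minimax risk in (7) is

$$\sqrt{M/n}\,\coth\big(\tilde c\sqrt{Mn}\big)-q/n.$$

By (8), nonlinear estimators gain exactly the same amount in the two problems.

EXAMPLE 3. Let $n=1$, and suppose that a kernel $w$ supported in $[0,\tilde c]$ is minimax among linear estimators over $\mathbf F(k,1)$. Finite risk forces $w=\Psi^{(k)}$ with $\Psi\in\mathbf S(\tilde c)$ and $\Psi^{(k-1)}(0)=-1$, and the maximum risk is $(\int|\Psi|)^2+\int w^2$. Take $q=kp/(2k+1)$ and let $p\to0$. By (4) and (5), replacing $\Psi$ by $J\Psi$ changes this risk by $2kp(\gamma_k-\int tw^2)+o(p)$. Therefore

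$$\int_0^\infty t\,w(t)^2\,dt=\gamma_k.\tag{11}$$

For $k=1$ the kernel is triangular and both sides equal $1/3$.

**3. Density estimation at an endpoint.** Let $k\ge2$, and let $\mathbf D$ be the set of probability densities on $[0,\infty)$ with $|f^{(k)}|\le M$. Define

$$A=\sup_{f\in\mathbf D}f(0),\qquad B(a)=\sup\{f'(0):f\in\mathbf D,\ f(0)=a\}.$$

Then $A$ is finite, and so is $B(a)$ for $0<a<A$. The class $\{f\in\mathbf D:f(0)\le a\}$ is the half-line version of the one in Example 4 of Low (1992). The condition $a<A$ says that the bound on $f(0)$ is binding.

THEOREM 3. *Let $k\ge2$ and $0<a<A$, and let $X_1,\dots,X_n$ be independent with density $f$. As $n\to\infty$,*

$$\begin{aligned}&\inf_{\delta_n}\ \sup_{f\in\mathbf D,\,f(0)\le a}E_f(\delta_n-f(0))^2\\&\qquad=R_kM^{2/(2k+1)}\left(\frac an\right)^{2k/(2k+1)}+\frac{\gamma_kB(a)-a^2}n+o\left(\frac1n\right),\end{aligned}\tag{12}$$

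*where the infimum is over all estimators.*

REMARK. For a fixed kernel $w$, the usual expansion of the variance contains the term $[f'(0)\int tw^2-f(0)^2]/n$. Comparison with (11) shows that the unrestricted minimax risk has the second term which a best linear kernel would suggest, whatever nonlinear estimators gain in the first term. For $k=2$ this term is $(\frac35B(a)-a^2)/n$.

The theorem does not cover $k=1$, where the local parameter itself affects the variance at this order, or $a\ge A$.

**4. Proofs.**

PROOF OF LEMMA 1. The first assertions hold because $\varphi$ and the factor in the definition of $J$ are smooth, the factor and $\varphi'$ are positive, and both equal $1$ at $0$. By continuity it suffices to prove (5) for smooth $\Psi$. Bol's identity, which may be verified by induction on $N$, states that

$$\frac{d^N}{dt^N}\Big[(1+qt)^{N-1}\Psi(\varphi(t))\Big]=(1+qt)^{-N-1}\Psi^{(N)}(\varphi(t)).\tag{13}$$

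Write $J=J_{p,q}$. If $p=q$, then (5) follows from (13) with $N=k$ and a change of variable.

Next let $p=0$ and $\Phi=J\Psi$. After $k$ integrations by parts only one boundary term remains:

$$\int_0^c[\Phi^{(k)}]^2=-\Phi^{(k-1)}(0)\,\Phi^{(k)}(0)+(-1)^k\int_0^c\Phi\,\Phi^{(2k)}.$$

The same formula holds for $\Psi$ on $[0,\tilde c]$. By (13) with $N=2k$ we have $\Phi^{(2k)}=T\Psi^{(2k)}$, so (4) shows that the last integrals in the two formulas agree. Since $J$ sends $t^{k-1}$ to $t^{k-1}(1+qt)^k$, Taylor expansion at $0$ gives

$$\Phi^{(k)}(0)=\Psi^{(k)}(0)+k^2q\,\Psi^{(k-1)}(0).$$

This proves (5) for $p=0$. The general case follows from $J_{p,q}=J_{p,p}J_{0,q-p}$, the intermediate interval being $[0,c/(1+pc)]$. □

PROOF OF THEOREM 1. In (7), put $Y(\Psi)=\int_0^c\Psi^{(k)}dY$ for $\Psi\in\mathbf S(c)$. These variables are jointly normal, with

$$\begin{aligned}EY(\Psi)&=-\Psi^{(k-1)}(0)f(0)+(-1)^k\int\Psi f^{(k)},\\ \operatorname{cov}(Y(\Psi),Y(\Phi))&=n^{-1}\int(1+pt)^{2k}\Psi^{(k)}\Phi^{(k)}.\end{aligned}\tag{14}$$

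Use the covariance as an inner product. Let $\mathbf S_0$ be the subspace on which $\Psi^{(k-1)}(0)=0$, and let $\Psi_1,\Psi_2,\dots$ be an orthonormal basis of it. Let $\Psi_0$ be orthogonal to $\mathbf S_0$, with $\Psi_0^{(k-1)}(0)=-1$.

The problem is dominated, and it is invariant under the addition to $f$ of polynomials of degree less than $k$. By the Hunt–Stein theorem for this translation group [Kiefer (1957); Le Cam (1986), Chapter 8], the minimax risk is the infimum of the maximum risks of randomized equivariant estimators.

The functions $\Psi^{(k)}$, $\Psi\in\mathbf S_0$, form the orthogonal complement of these polynomials in $L_2[0,c]$. Thus $V=(Y(\Psi_1),Y(\Psi_2),\dots)$ is a maximal invariant. Since $Y(\Psi_0)$ is equivariant, the equivariant estimators are those of the form $Y(\Psi_0)-g(V)$, with $g$ possibly randomized. The error of such an estimator is

$$(-1)^k\int\Psi_0f^{(k)}-g(V)+Z_0,\tag{15}$$

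where $Z_0$ is $N(0,\|\Psi_0\|^2)$ and independent of $g(V)$.

The same description applies to (6), with functions $\tilde\Psi_i$. By (5) and polarization, $J$ preserves the inner product of two functions whenever one of them has $\Psi^{(k-1)}(0)=0$. We may therefore take $\Psi_i=J\tilde\Psi_i$ for all $i\ge0$, and

$$\|\Psi_0\|^2=\|\tilde\Psi_0\|^2+k^2(p-q)/n.$$

Match $f^{(k)}=u$ in (6) with $f^{(k)}=Tu$ in (7). By (4) and (14), the law of $V$ and the first term of (15) are the same in the two problems. For every $g$ and $u$, then, the laws of the two errors differ only in the variance of $Z_0$. This proves the statements about $r$ and $\tilde r$.

An affine estimator with finite maximum risk must be equivariant, so it corresponds to an affine $g$. This proves the last statement. □

We now restrict attention to squared error. Suppose that $dY=h\,dt+v^{1/2}dW$ is observed on $[0,c]$. Let $U_{v,m}(c)$ be the minimax risk for $h(0)$ over $\{|h^{(k)}|\le m\}$. Let $L_{v,m}(c)$ be the minimax risk over the subclass $\mathbf K_m(c)$ on which $h^{(i)}(c)=0$ for $i<k$. Then

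$$L_{1,1}(c)\le R_k\le U_{1,1}(c).$$

Dividing the observation by $\kappa^{1/2}$ and adding noise shows that

$$U_{v,m}(c)\le\kappa\,U_{v^*,m^*}(c)\qquad\text{if }v\le\kappa v^*\text{ and }m\le\kappa^{1/2}m^*.\tag{16}$$

The letter $C$ denotes constants which do not depend on $c$ or $n$.

LEMMA 2. *Uniformly over measurable $v$ and $m$ with values in $[\frac12,2]$,*

$$U_{v,m}(c)-L_{v,m}(c)=O(c^{-11/4}),\qquad c\to\infty.$$

PROOF. Put $\eta=c^{-11/4}$ and $b=c/\log^2c$. Both risks are bounded, so by (16) we may reduce the variance in $U$ to $v/(1+\eta)$ at a cost $O(\eta)$. The observation is then equivalent to two independent observations, $Y$ with variance $v$ and $Y'$ with variance $v/\eta$. We use $Y'$ to move the signal of $Y$ into $\mathbf K_m(c)$.

Let $\sigma$ be smooth and nonincreasing, with $\sigma(y)=1-y$ for $y\le\frac12$ and $\sigma(y)=0$ for $y\ge1$. For a constant $\lambda\ge1$ to be chosen, let

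$$\chi(t)=\sigma\big(\eta(e^{t/(\lambda b)}-1)\big).$$

Then $\chi(0)=1$, and $\chi$ vanishes beyond $d=\lambda b\log(1+1/\eta)=o(c)$. Since $y\le2(1-\sigma(y))$ on $[0,1]$,

$$|\chi^{(i)}|\le C(\lambda b)^{-i}(1-\chi+\eta),\qquad1\le i\le k.\tag{17}$$

Cover $[0,d]$ by $O(\log c)$ consecutive intervals of length $b$. On each, fit a polynomial of degree less than $k$ to $dY'$ by least squares, and let $\hat h_j$ be the $j$th derivative of the fit. Taylor's theorem and an expansion in Legendre polynomials give

$$|\hat h_j-h^{(j)}|\le Cb^{k-j}(1+\xi),\qquad j<k.\tag{18}$$

Here $\xi$ is $(\eta b^{2k+1})^{-1/2}$ times the largest modulus of $O(\log c)$ centered normal variables with variances at most $2$. Since $\eta b^{2k+1}\ge c^{1/4}/\log^6c$, the expectation $E[(1+\xi)^2;\xi>1]$ decreases faster than any power of $c$.

Let $\zeta$ vanish beyond $d$ and solve

$$\zeta^{(k)}=-\sum_{i=1}^k\binom ki\chi^{(i)}\hat h_{k-i}.$$

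It depends only on $Y'$. The function $g=\chi h+\zeta$ vanishes beyond $d$, and $g(0)=h(0)+\zeta(0)$. By Leibniz's rule, (17) and (18),

$$|g^{(k)}|\le\chi m+C\lambda^{-1}(1-\chi+\eta)(1+\xi),$$

where $C$ does not depend on $\lambda$. Take $\lambda\ge4C$. Then $g/(1+\eta)\in\mathbf K_m(c)$ when $\xi\le1$, and in any case $|g(0)|\le Cc^k(1+\xi)$.

Given $Y'$, the observation $(\chi\,dY+\zeta\,dt)/(1+\eta)$ has signal $g/(1+\eta)$ and a known variance not exceeding $v$. Add noise to raise this variance to $v$, and apply a minimax estimator $\delta$ for $\mathbf K_m(c)$ with $|\delta|\le2c^k$. The estimator $(1+\eta)\delta-\zeta(0)$ of $h(0)$ has risk at most

$$(1+\eta)^2L_{v,m}(c)+Cc^{2k}E[(1+\xi)^2;\xi>1]=L_{v,m}(c)+O(\eta).\qquad\square$$

LEMMA 3. *Let $\beta\to\infty$ and $c=\beta^{2/5}$. Suppose that, for fixed $v_1,m_1$ and uniformly on $[0,c]$,*

$$v(t)=1+v_1t/\beta+O(\beta^{-6/5}),\qquad m(t)=1+m_1t/\beta+O(\beta^{-6/5}).$$

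*Then $U_{v,m}(c)$ and $L_{v,m}(c)$ both equal*

$$R_k+\frac1\beta\left[\gamma_kv_1+\frac{k^2m_1}{2k+1}\right]+O(\beta^{-11/10}).\tag{19}$$

PROOF. Define $p$ and $q$ by $2kp=v_1/\beta$ and $kp-(2k+1)q=m_1/\beta$. Up to factors $1+O(\beta^{-6/5})$, the functions $v$ and $m$ are $(1+pt)^{2k}$ and $(1+pt)^k(1+qt)^{-2k-1}$. By (16) and Theorem 1,

$$U_{v,m}(c)=U_{1,1}(\tilde c)+k^2(p-q)+O(\beta^{-6/5}).$$

The quantity $k^2(p-q)$ is the middle term of (19). Since $\tilde c\sim c$ and $c^{-11/4}=\beta^{-11/10}$, two applications of Lemma 2 complete the proof. □

Say that a Gaussian shift experiment has *information form* $Q$ if the Kullback–Leibler divergence between $h$ and $h'$ is $Q(h-h')/2$. The form determines the experiment up to equivalence, and the forms of independent observations add. A larger form therefore gives smaller Bayes and minimax risks.

PROOF OF COROLLARY 1. Take $p=0$, $q=-1$ and $c<1$, and put $\beta=(nM^2)^{1/(2k+1)}$. If only the data on $[0,c]$ are used, Theorem 1 and a dilation give the minimax risk

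$$(\beta/n)\,U_{1,1}(\beta\tilde c)+k^2/n.$$

As $c\uparrow1$ we have $\tilde c\to\infty$, and Lemma 2 gives the upper bound in (9).

For the lower bound, fix $s$ and take $\mathbf C=\{|u|\le M1_{[0,s]}\}$. When $\tilde c>s$, the risk in (7) is at least $(\beta/n)L_{1,1}(\beta s)+k^2/n$. The parameters in (7) are polynomials of degree less than $k$ beyond $s/(1+s)$, so they extend to members of $\mathbf F^*(k,M)$. On their linear span, $\int_0^1f^2\le(1+o(1))\int_0^cf^2$ uniformly as $c\uparrow1$. Hence the observation on $[0,1)$ is no more informative than the observation on $[0,c]$ with $n$ increased by a factor $1+o(1)$. Let $c\uparrow1$, then let $s\to\infty$ and use Lemma 2. □

PROOF OF THEOREM 2. Let $\beta^{2k+1}=nm(0)^2/v(0)$ and $h(t)=\beta^kf(t/\beta)/m(0)$. The problem for $h$ on $[0,\beta]$ has variance $v(t/\beta)/v(0)$ and bound $m(t/\beta)/m(0)$. Its minimax risk lies between the corresponding $L(c)$ and $U(c)$ with $c=\beta^{2/5}$. Apply Lemma 3 and multiply by $m(0)^2\beta^{-2k}=v(0)\beta/n$. □

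The passage to density estimation interpolates between Poisson and Gaussian observations. The derivatives involved are standard in filtering; compare Guo, Shamai and Verdú (2008) and Guo, Wu, Shamai and Verdú (2011).

Fix a finitely supported prior, and let $\theta$ be a real function of the parameter. Bars and covariances will refer to the posterior, so that the Bayes risk is $E\theta^2-E\bar\theta^2$. Suppose that the data include the process $su+W_s$, where $u$ is a vector function of the parameter. Then $d\bar\theta$ is the inner product of $\operatorname{cov}(\theta,u)$ with the increment of the innovation Brownian motion. As $s$ grows, the Bayes risk therefore decreases at the rate

$$E\|\operatorname{cov}(\theta,u)\|^2.\tag{20}$$

LEMMA 4. *Let $\lambda$ range over a finite set of intensities which are integrable with respect to a measure $\mu$. Let $w>0$ be such that $Q(g)=\int g^2/w\,d\mu$ is finite on their differences. If every $\lambda\le w$, the Bayes risk from a Poisson process with intensity $\lambda$ is at most that in the Gaussian experiment with form $Q$. If every $\lambda\ge w$, the reverse inequality holds.*

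PROOF. Run the Poisson process for time $s_1$ and, independently, the Gaussian observation for time $s_2$. A Poisson point arrives at $x$ at the conditional rate $\bar\lambda(x)$ and changes $\bar\theta$ by $\operatorname{cov}(\theta,\lambda(x))/\bar\lambda(x)$. As $s_1$ grows, the Bayes risk thus decreases at the rate $E\int\operatorname{cov}(\theta,\lambda)^2/\bar\lambda\,d\mu$, where $0/0=0$.

This rate and (20) are expectations of bounded continuous functions of the posterior, so they are continuous in $(s_1,s_2)$. Along $s_1=s$, $s_2=1-s$, the derivative of the Bayes risk is

$$E\int\left[\frac{\operatorname{cov}(\theta,\lambda)^2}{w}-\frac{\operatorname{cov}(\theta,\lambda)^2}{\bar\lambda}\right]d\mu.$$

It has the required sign in each case. □

PROOF OF THEOREM 3. On $[0,1]$, each $f\in\mathbf D$ is within $M$ of its Taylor polynomial of degree $k-1$ at $0$, whose $L_1$ norm is thus at most $1+M$. It follows that $f$, $f'$ and $f''$ are uniformly bounded there. Since $\mathbf D$ is convex, $B(\cdot)$ is concave, and $a$ is an interior point of its domain. Write $B=B(a)$ and

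$$\beta=\left(\frac{nM^2}a\right)^{1/(2k+1)},\qquad\alpha=\frac{a\beta^k}M,\qquad\tau=\frac a\beta=\frac{\alpha^2}n,\qquad c=\beta^{2/5}.$$

Here $\alpha$ and $\beta$ are the scales of Low (1992). Since $(a/\alpha)^2=a\beta/n$, we must show that the minimax risk for $(\alpha/a)f(0)$ is

$$R_k+\frac{\gamma_kB}{a\beta}-\tau+o(\beta^{-1}).\tag{21}$$

Let $n_\pm=n\pm\sqrt n\log n$. Except with probability $O(n^{-2})$, a Poisson variable with mean $n_-$ is at most $n$ and one with mean $n_+$ is at least $n$. Estimators of $f(0)$ may be confined to $[0,a]$. We may therefore observe a Poisson process with intensity $n_-f$ for the upper bound and $n_+f$ for the lower bound. Note that $n_\pm/n=1+O(\beta^{-2})$.

In these dominated problems with bounded targets, the minimax risk is the supremum of the Bayes risks of finitely supported priors [Le Cam (1986), Chapter 2]. Throughout, $I=\int_0^ch$.

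*Upper bound.* Let $f\in\mathbf D$ with $f(0)\le a$. Concavity gives $f'(0)\le B+C(a-f(0))$, so that $f(x)\le a+Bx+Cx^2$ on a fixed neighborhood of $0$. Put $h(t)=(\alpha/a)f(t/\beta)$ and $\omega=n_-/n$. Then $|h^{(k)}|\le1$.

Retain the points in $[0,c/\beta]$ and only the number of the others. In the variable $t$, the retained points have intensity

$$\omega\alpha h(t)\le\omega\alpha^2v(t),\qquad v(t)=1+\frac{Bt}{a\beta}+C\beta^{-6/5}.$$

The number of the others has mean $n_--\omega\alpha I\le n_-$. By Lemma 4, it suffices to bound the minimax risk for $h(0)$ in the Gaussian experiment with form

$$Q(h)=\omega\left[\int_0^c\frac{h^2}v+\tau I^2\right].$$

Let $I_v=\int_0^ch/v$. The Cauchy–Schwarz inequality gives $(I-I_v)^2\le C\beta^{-4/5}\int h^2/v$. Also,

$$I^2\ge(1-\beta^{-2/5})I_v^2-\beta^{2/5}(I-I_v)^2.$$

Consequently

$$Q(h)\ge\int_0^c\frac{h^2}{v^*}+\tau^*\left(\int_0^c\frac h{v^*}\right)^2,\tag{22}$$

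where $v^*$ is $v$ times a constant $1+O(\beta^{-6/5})$ and $\tau^*\sim\tau$. The right side is the form of a white noise observation $Y$ with variance $v^*$, together with an independent observation of $\int h/v^*$ with variance $1/\tau^*$.

Let $P=\int_0^c1/v^*$ and $Y_0=P^{-1}\int dY/v^*$. An equivariant estimator based on $Y$ is $Y_0$ plus a function of the residual $dY-Y_0\,dt$, and this residual is independent of $Y_0$. Replace $Y_0$ by the best unbiased combination of $Y_0$ and the additional observation. At every $h$, this lowers the risk by

$$\frac1P-\frac1{P+\tau^*P^2}=\frac{\tau^*}{1+\tau^*P}\sim\tau.$$

The minimax risk is therefore at most $U_{v^*,1}(c)-\tau+o(\beta^{-1})$. By Lemma 3 this is (21).

*Lower bound.* Fix $\varepsilon>0$. We first construct a density $f_*$ which is a polynomial of degree less than $k$ near $0$ and satisfies

$$f_*(0)=a,\qquad f_*'(0)\ge B-\varepsilon,\qquad\|f_*^{(k)}\|_\infty<M.$$

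By the continuity of $B(\cdot)$ at $a$, choose $f\in\mathbf D$ with $f(0)$ slightly above $a$ and $f'(0)$ close to $B$. On $[0,x_0]$ replace $f$ by its Taylor polynomial of degree $k-1$ at $x_0$, and normalize to obtain a density $g$. For small $x_0$, the density $f_*(x)=\kappa g(\kappa x)$ with $\kappa=a/g(0)$ has the stated properties, because $\kappa\to a/f(0)<1$ as $x_0\to0$.

Put $\rho=c^k/\alpha$. Since $k\ge2$, we have $\rho=O(\beta^{-6/5})$. Let $y=1-2\rho$ and $f_0(x)=yf_*(yx)$. For $h\in\mathbf K_1(c)$, extended by zero, define

$$f_h(x)=\left(1-\frac{\tau I}\alpha\right)f_0(x)+\frac a\alpha h(\beta x).\tag{23}$$

This is an additive form of the local perturbation in Low (1992), and it integrates to $1$. For large $n$ we have $|h|/\alpha\le\rho$ and $\tau|I|/\alpha\le\rho$, and hence

$$f_h(0)\le a,\qquad f_h\ge(1-3\rho)f_0.$$

Moreover $|f_h^{(k)}|\le M$, because $f_0^{(k)}$ vanishes on $[0,c/\beta]$ and $\|f_*^{(k)}\|_\infty<M$. Thus every $f_h$ belongs to the parameter space.

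Apply Lemma 4 on $\{f_0>0\}$ with $w=(1-3\rho)n_+f_0$. The Poisson Bayes risks are at least those in the Gaussian experiment with form $Q_\tau$, where

$$Q_s(h)=\omega\left[\int_0^c\frac{h^2}v-sI^2\right],\qquad v(t)=\frac{f_0(t/\beta)}a,\qquad\omega=\frac{n_+}{n(1-3\rho)}\ge1.$$

Up to a known constant, the target $(\alpha/a)f_h(0)$ is $\theta_\tau$, where $\theta_s=h(0)-ysI$.

Fix a finitely supported prior on $\mathbf K_1(c)$. For $0\le s\le\tau$, let $\psi(s)$ be the Bayes risk for $\theta_s$ under $Q_s$. This experiment consists of the one with form $Q_\tau$ and an independent observation of $I$ with precision $\omega(\tau-s)$. Write $G=\operatorname{cov}(\theta_s,I)$. Differentiating with respect to the precision by (20), and also with respect to the target, we obtain

$$\psi'(s)=E\big[\omega G^2-2yG\big]\ge-y^2/\omega\ge-1.$$

Hence $\psi(\tau)\ge\psi(0)-\tau$. The supremum of $\psi(0)$ over priors is $L_{v/\omega,1}(c)$, which by Lemma 3 equals

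$$R_k+\frac{\gamma_kf_*'(0)}{a\beta}+o(\beta^{-1}).$$

Since $f_*'(0)\ge B-\varepsilon$ and $\varepsilon$ is arbitrary, (21) follows. □
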